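# An Approximation Scheme for Small-Capacity Trip-Vehicle Assignment in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RIDE-SHARING ASSIGNMENT PROBLEM, $n$ pickup-and-delivery requests must be divided among $m$ vehicles with given starting points, at most $k$ per vehicle, so that the total route length is minimum. The best known approximation ratio in terms of $k$ is $\mathcal{O}(\sqrt{k})$. We consider locations in the plane whose travel distances, possibly asymmetric, are within a factor $\alpha$ of their geometric distances. For such instances, we give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{(\alpha k/\varepsilon)^{\mathcal{O}(1)}}N^{\mathcal{O}(\alpha/\varepsilon)}$, where $N=n+m$. It uses no extra vehicles or capacity. For fixed $\alpha$, this is a polynomial-time approximation scheme (PTAS) whenever $k\le\log^{c_1}N$, for an absolute constant $c_1>0$. This range is optimal up to the exponent: under the Exponential Time Hypothesis, there is a constant $c_2$ such that Euclidean instances with $k\le\log^{c_2}N$ admit no polynomial-time $1.07$-approximation. For fixed $k$ and $\alpha$, we also obtain a PTAS for total latency.

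## Introduction

A ride-sharing platform has to decide which passengers travel together and which car collects them. The two decisions interact, since a convenient group of passengers is of little use if every nearby car is needed elsewhere.

The RIDE-SHARING ASSIGNMENT PROBLEM (RSAP) of Bei and Zhang (2018) captures this interaction. Its input consists of $n$ requests $(s_i,t_i)$, the starting locations of $m$ vehicles, and a capacity $k$ with $n\le mk$. A solution gives each request to one vehicle, subject to the following rules:

- No vehicle receives more than $k$ requests in total;
- A vehicle starts at its own location, visits the origin of each of its requests before the destination, and need not return.

The goal is to minimize the sum of the route lengths.

Approximation algorithms for the RSAP have been designed for arbitrary metrics, and their ratios grow with $k$. However, the motivating instances lie on a map and have small capacity. The synthetic benchmarks of Bei and Zhang (2018), Luo et al. (2022), and Zhao, Xiao, and Su (2026) are of this kind. In this paper, we show that such instances can be approximated arbitrarily well, and that in the plane this stops being possible at polylogarithmic capacity, assuming the Exponential Time Hypothesis (ETH).

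### Related Work

For $k=2$ and $n=2m$, Bei and Zhang (2018) obtained ratio $2.5$, which Luo and Spieksma (2022) reduced to $2$. The latter authors also proved APX-hardness in general metrics for $k\ge2$. For general $k$, they gave ratio $2k-1$ for total distance and ratio $k$ for total latency.

Luo et al. (2022) reached $\mathcal{O}(\sqrt{k})$ when $n=mk$ and $k$ is a power of two. Zhao, Xiao, and Su (2026) obtained $\min\{\mathcal{O}(\sqrt{k}),\mathcal{O}(\sqrt{n/k})\}$ for $n=mk$ and $\mathcal{O}(\sqrt{k}\log N)$ for $n<mk$. The logarithm comes from a subroutine for the airport and railway problem, so it disappears with the constant-factor algorithm of Zhao and Xiao (2026a). To our knowledge, no better ratios were known in the plane. The related dial-a-ride problem has no constant-factor approximation under ETH, even on stars (Zhao and Xiao 2026b).

Approximation schemes in the plane are known for capacitated vehicle routing with moderate capacity (Haimovich and Rinnooy Kan 1985; Adamaszek, Czumaj, and Lingas 2010). There, customers are single points and the depot has unlimited vehicles. Closest in technique is the PTAS of Cohen-Addad (2020) for uniform capacitated $k$-median in the plane, which also has to handle large flows between the cells of a quadtree.

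### Our Contributions

We call an instance *$\alpha$-geometric* if its locations lie in the plane and its travel distances are between $1$ and $\alpha$ times the $\ell_\infty$ distances. Euclidean and Manhattan instances are $2$-geometric. Road networks with one-way streets and bridges are covered whenever their detour factor is bounded. Our results are as follows (see Table 1).

1. **Small capacity.** On $\alpha$-geometric instances, we achieve ratio $1+\varepsilon$ in time $2^{(\alpha k/\varepsilon)^{\mathcal{O}(1)}}N^{\mathcal{O}(\alpha/\varepsilon)}$. The exponent of $N$ does not depend on $k$.
2. **Other objectives.** The algorithm works in the plane for every efficiently computable trip cost that is Lipschitz and comparable to the diameter of the trip. This gives a PTAS for total latency when $k$ and $\alpha$ are fixed. It also allows a quota on the number of served requests, which covers $n>mk$.
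3. **Large capacity.** In the Euclidean plane, ratio $1.07$ is NP-hard for unrestricted $k$. Under ETH, it is impossible in polynomial time already for some polylogarithmic bound on $k$.

| Setting | Approximation Ratio | Reference |
|---|---|---|
| Metric, $k=2$, $n=2m$ | $2$ | Luo and Spieksma (2022) |
| Metric, $n=mk$ | $\min\{\mathcal{O}(\sqrt{k}),\mathcal{O}(\sqrt{n/k})\}$ | Zhao, Xiao, and Su (2026) |
| Metric, $n<mk$ | $\mathcal{O}(\sqrt{k})$ | The same, with Zhao and Xiao (2026a) |
| Plane, fixed $\alpha$, $k\le\log^{c_1}N$ | $1+\varepsilon$ | **This Paper** |
| Euclidean plane, $k\le\log^{c_2}N$ | no $1.07$, under ETH | **This Paper** |

Table 1: Polynomial-time guarantees for total distance. Here $c_1,c_2>0$ are absolute constants.

We borrow four ideas. The shifted quadtree is due to Arora (1998). Our runs along a line follow the sparsity-sensitive patching of Kisfaludi-Bak, Nederlof, and Węgrzycki (2021). Our compression of multisets is a form of linear grouping (Fernandez de la Vega and Lueker 1981). Finally, we reassign vehicles by Hall's theorem, as in Lemma 4 of Zhao, Xiao, and Su (2026).

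## Notation

Let $V\subset\mathbb{R}^2$ be the set of input locations, which several vehicles or endpoints may share. We write $\|\cdot\|$ for the $\ell_\infty$ norm and view a request as a point of $\mathbb{R}^4$. In an $\alpha$-geometric instance, the distance $w$ obeys the triangle inequality, need not be symmetric, and satisfies
$$\|a-b\|\le w(a,b)\le\alpha\|a-b\|.$$
We take $\alpha$ to be an integer and all data to be rational. (Euclidean distances can be rounded up to multiples of a small unit, which preserves the triangle inequality.) Running times count arithmetic operations, and logarithms have base two.

We extend $w$ to the whole plane by taking the smaller of $\alpha\|a-b\|$ and
$$\min_{v,v'\in V}\big(\alpha\|a-v\|+w(v,v')+\alpha\|v'-b\|\big).$$
Since $w\le\alpha\|\cdot\|$ on $V$, this extension agrees with $w$ on $V$ and retains all the properties above.

A *trip* $(u,R)$ consists of a vehicle location $u$ and a multiset $R$ of between $1$ and $k$ requests. Its *diameter* is the $\ell_\infty$ diameter of $u$ and the endpoints in $R$. For integers $1\le\beta\le\gamma$, a cost function on all trips in the plane is *$(\beta,\gamma)$-regular* if:

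- **(R1)** $\operatorname{diam}(u,R)\le\operatorname{cost}(u,R)\le\gamma\operatorname{diam}(u,R)$.
- **(R2)** Moving $u$ by distance $z$ changes the cost by at most $\beta z$. Moving one request by distance $z$ changes it by at most $\gamma z$.
- **(R3)** It can be evaluated in $2^{k^{\mathcal{O}(1)}}N^{\mathcal{O}(1)}$ time.

The *latency* of a route is the sum, over its requests, of the distance driven until that request is delivered.

**Lemma 1.** *On $\alpha$-geometric instances, minimum route length is $(\alpha,4\alpha k)$-regular, and minimum latency is $(\alpha k,4\alpha k^2)$-regular.*

*Proof.* Fix an order of the stops. The route visits all points of the trip and has at most $2k$ edges, which gives (R1) for length. The start is incident to one edge and every stop to at most two, which gives (R2). Latency is the sum of at most $k$ prefixes of the route, one of which is the whole route. Hence it satisfies the same lower bound and $k$ times the upper bounds. These properties survive minimization over the at most $(2k)!$ orders, and enumerating the orders gives (R3). □

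We solve the following more general problem. Given a regular cost and a *quota* $q\le\min\{n,mk\}$, find trips of minimum total cost that use distinct vehicles and serve exactly $q$ distinct requests. Let OPT denote this minimum. The RSAP is the case of route length with $q=n$.

Unions of multisets respect multiplicities. For two multisets $M,M'$ of points, or of requests, let $d(M,M')$ be the minimum total $\ell_\infty$ length of a perfect matching between them. It is $\infty$ if $|M|\ne|M'|$. Note that $d$ satisfies the triangle inequality.

## An Algorithm for Small Capacity

Our algorithm, PLANE, is a dynamic program over a quadtree. The difficulty is that arbitrarily many trips may cross the boundary of a cell. These crossings cannot simply be removed, because the cell may need the vehicles that they bring in.

The main idea is to treat the two kinds of crossings differently. We regroup the requests near each dividing line so that few short trips have origins on both sides of a cell boundary. What remains is a large flow of vehicles. Since vehicles are interchangeable and the boundary is one-dimensional, this flow can be described accurately enough with logarithmically many bits.

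Assume that $1/\varepsilon$ is an integer and is at least $2$. Set
$$L=\Big\lceil\log\frac{16\gamma^2N^2}{\varepsilon}\Big\rceil,\qquad T=\frac{\gamma k}{\varepsilon},\qquad Q=\frac{\gamma k^2T}{\varepsilon},\qquad P=\frac{\beta L}{\varepsilon}.$$
All constants hidden in $\mathcal{O}(\cdot)$ are absolute.

### The Algorithm

**Rounding.** By (R1), a solution has cost zero exactly when all its trips have diameter zero. This can be tested by counting at each location, so assume $\mathrm{OPT}>0$.

We guess the largest diameter $\Delta$ of an optimal trip among $\mathcal{O}(N^2)$ candidates. Then $\Delta\le\mathrm{OPT}\le\gamma N\Delta$. Scale coordinates and costs so that $\Delta=\gamma N/\varepsilon$, and move each location to the center of a unit grid square containing it. By (R2), the cost of any solution changes by at most $\gamma N/2\le\frac{\varepsilon}{2}\mathrm{OPT}$. Until Theorem 1, OPT refers to the rounded instance, for which
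$$N\le\mathrm{OPT}\le2\gamma^2N^2/\varepsilon\le2^L/8.\tag{1}$$

**Cells.** Fix a *shift* $\sigma\in\{0,\dots,2^L-1\}$. A *line* is a vertical or horizontal line with integer coordinate $z$. Its *level* is the largest $i\le L$ such that $2^i$ divides $z-\sigma$. The lines of level at least $i$ divide the plane into *level-$i$ cells* of side $2^i$. We keep only the cells that contain a location. They form a forest with $\mathcal{O}(NL)$ nodes, whose roots have level $L$.

A level-$i$ cell $C$ *holds* a request $(s,t)$ if $s\in C$ and $\|s-t\|\le2^i$. A request *enters* at the smallest cell that holds it, if there is one. A vehicle enters at its level-$0$ cell.

**Labelings.** A *labeling* gives each cell $C$ five multisets, whose elements need not be input locations or input requests:

- $Z_C$ and $Y_C$, the requests and vehicles combined into trips at $C$;
- $A_C$ and $X_C$, the requests and vehicles passed up to the parent;
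- $B_C$, the vehicles received from the parent.

We require $\sum_C|Z_C|=q$, and $A_C=X_C=B_C=\emptyset$ at every root. The *value* of the labeling is the sum over all cells $C$ of
$$\begin{aligned}
\operatorname{opt}(Y_C,Z_C)&+\gamma\min_E d\Big(E\cup\bigcup_{C'}A_{C'},\ Z_C\cup A_C\Big)\\
&+\beta\min_{E'}d\Big(E'\cup B_C\cup\bigcup_{C'}X_{C'},\ Y_C\cup X_C\cup\bigcup_{C'}B_{C'}\Big).
\end{aligned}\tag{2}$$
Here $C'$ ranges over the children of $C$. The sets $E$ and $E'$ range over subsets of the requests and vehicles, respectively, that enter at $C$. The term $\operatorname{opt}(Y,Z)$ is the minimum cost of serving all of $Z$ with vehicles at $Y$, or $\infty$ if this is impossible.

**Lemma 2.** *A labeling of finite value yields a solution whose cost is at most that value.*

*Proof.* Direct each matching edge in (2) from the first argument of $d$ to the second. Every element of $A_C$, $X_C$, or $B_C$ then has one incoming and one outgoing arc. Every element of $Z_C$ or $Y_C$ has one incoming arc and no outgoing arc. Every input request or vehicle has no incoming arc and at most one outgoing arc.

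Thus, tracing arcs backward from the elements of all $Z_C$ and $Y_C$ gives disjoint paths to input requests and input vehicles, respectively. Take the trips attaining the terms $\operatorname{opt}(Y_C,Z_C)$, and replace each element by the input item on its path. The resulting trips use distinct vehicles and serve $q$ distinct requests. By (R2), the extra cost is at most the sum of the matching terms in (2). □

**Sketches.** We restrict the labels to small families of multisets, using the following lemma.

**Lemma 3.** *Consider a path of length $\Lambda$ through $p$ sites, and an integer $b\ge1$. There is an explicit family of at most $(N+1)2^{b+p}$ multisets such that every multiset $M$ of at most $N$ sites has a member $M'$ with $d(M,M')\le|M|\Lambda/b$.*

*Proof.* Let $f=|M|>0$. Sort $M$ along the path and cut it into consecutive pieces of size $\lceil f/b\rceil$, the last possibly smaller. Move each piece to the site of its first element. The pieces occupy edge-disjoint subpaths, and at most $f/b$ elements of each piece move. The total movement is therefore at most $f\Lambda/b$. The result is determined by $f$ and a nondecreasing sequence of at most $b$ site indices. For each $f$, there are at most $2^{b+p}$ such sequences. □

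Let $C$ be a cell of side $h$. The requests that it holds lie in a box of side $3h$ in $\mathbb{R}^4$. For points, we use $C$ itself as the box. We define three kinds of sketches. The *error* of a sketch is its distance $d$ from the multiset that it replaces.

- **Coarse.** Snap to a grid of spacing $h/Q$ in the box, which has $p\le(3Q+1)^4$ sites. Apply Lemma 3 with the sites in any order, $\Lambda\le3hp$, and $b=3pQ$. The error is at most $2h/Q$ per element.
- **Sparse.** For a multiset of at most $128kT$ elements, snap to a grid of spacing $h/(QL)$ in the box. The error is at most $h/(QL)$ per element.
- **Boundary.** For a multiset of points, snap to $4P$ equally spaced sites on the boundary $\partial C$. Apply Lemma 3 with the sites in cyclic order and $b=4P$. The error is at most the sum of $\operatorname{dist}(v,\partial C)+2h/P$ over the points $v$.

A labeling is *compact* if each $A_C,Z_C,Y_C$ is the union of a coarse and a sparse sketch, and each $X_C,B_C$ is the union of a coarse and a boundary sketch. Algorithm 1 gives the complete procedure.

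---
**Algorithm 1: PLANE**

**Input:** An instance in the plane with a regular cost and a quota.
**Output:** A feasible solution.

1. If a solution of cost zero exists, return it.
2. **for** each candidate $\Delta>0$ and each shift $\sigma$ **do**
3. &emsp;Scale and round the instance, and construct the cells.
4. &emsp;Compute a compact labeling of minimum value.
5. &emsp;If its value is finite, convert it into a solution by Lemma 2.
6. **end for**
7. **return** the solution found that is cheapest in the original instance.
---

**Lemma 4.** *PLANE runs in $2^{(\gamma k/\varepsilon)^{\mathcal{O}(1)}}N^{\mathcal{O}(\beta/\varepsilon)}$ time.*

*Proof.* A cell has at most $(N+1)2^{\mathcal{O}(Q^5)}$ coarse sketches, $(QL)^{\mathcal{O}(kT)}$ sparse sketches, and $(N+1)2^{8P}$ boundary sketches. We have $2^{8P}=(\gamma N/\varepsilon)^{\mathcal{O}(\beta/\varepsilon)}$. Also, $kT\log L\le(kT)^2+\mathcal{O}(L)$. Hence all three numbers are within the claimed bound.

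For Line 4, we process the cells bottom-up. For each choice of $(A_C,X_C,B_C)$ and each number of requests served in the subtree of $C$, we store the minimum value of that subtree. To compute these entries, we enumerate $Y_C$, $Z_C$, and one entry for each of the at most four children. A knapsack dynamic program over the roots then enforces the quota.

It remains to evaluate (2). The last two terms are minimum-cost flow problems. The first is an integer program with one equation for each distinct element of $Y_C$ and of $Z_C$, so it has $r=Q^{\mathcal{O}(1)}$ equations. It has one variable for each choice of a vehicle location and a multiset of at most $k$ requests, where the empty multiset costs zero. There are at most $(r+1)^{k+1}$ variables, and their costs are computed by (R3).

Eisenbrand and Weismantel (2020) showed that a linear objective can be optimized over $\{x\in\mathbb{Z}_{\ge0}^{t}:Mx=b\}$ in $(rk)^{\mathcal{O}(r)}\|b\|_\infty^2$ time when $M$ has $r$ rows, distinct columns, and integer entries of absolute value at most $k$. Here $\|b\|_\infty\le N+128kT$, so this time is within the claimed bound. Finally, Line 2 has $\mathcal{O}(N^22^L)$ iterations. □

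### The Analysis

By Lemma 2, it suffices to exhibit a compact labeling of value $(1+\mathcal{O}(\varepsilon))\mathrm{OPT}$ for the correct $\Delta$ and some shift.

Fix an optimal solution. For each of its trips $G$, let $\delta(G)=1+\operatorname{diam}(G)$. By (R1) and (1),
$$\sum_G\delta(G)\le2\,\mathrm{OPT}.\tag{3}$$
A line *crosses* $G$ if $G$ has points on both sides of it. Let $j(G)$ be the largest level of such a line, or $-1$ if there is none. We call $G$ *bad* if $2^{j(G)}>T\delta(G)$.

Consider all optimal trips crossed by a line of level $j$. The *position* of such a trip is the coordinate of its vehicle along the line. Sort the trips by position, and cut the sequence wherever two consecutive positions differ by more than $2^j/T$. We call the pieces *runs*. The length of a run is the difference between its extreme positions.

Let $\Phi_3$ be the total length of all runs on all lines, and define
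$$\Phi_1=\sum_G2^{j(G)},\qquad\Phi_2=\sum_G\delta(G)\cdot\big|\{i:T\delta(G)<2^i\le2^{j(G)}\}\big|.$$
Note that $\sum_{G\text{ bad}}\delta(G)\le\Phi_2$.

**Lemma 5.** *For some shift, $j(G)<L$ for all $G$, $\Phi_1=\mathcal{O}(L\cdot\mathrm{OPT})$, and $\Phi_2,\Phi_3=\mathcal{O}(\mathrm{OPT}/T)$.*

*Proof.* Choose the shift uniformly at random. A fixed line has level at least $i$ with probability $2^{-i}$ for $0\le i\le L$. At most $2\delta(G)$ lines cross $G$, so
$$\Pr[j(G)\ge i]\le2\delta(G)/2^i.$$
By (1) and (3), the probability that some $j(G)$ equals $L$ is at most $1/2$. Summing the displayed bound over the levels gives $\mathbb{E}[\Phi_1]=\mathcal{O}(L\cdot\mathrm{OPT})$ and $\mathbb{E}[\Phi_2]\le\sum_G4\delta(G)/T\le8\,\mathrm{OPT}/T$.

The sorted positions on a line do not depend on the shift. A gap of length $g>0$ lies inside a run with probability at most $1/(Tg)$, and thus contributes at most $1/T$ in expectation. There are at most $4\,\mathrm{OPT}$ gaps in total, so $\mathbb{E}[\Phi_3]\le4\,\mathrm{OPT}/T$.

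Each of $\Phi_1,\Phi_2,\Phi_3$ exceeds eight times its expectation with probability at most $1/8$. Since $1/2+3/8<1$, a suitable shift exists. □

Fix such a shift. Let $D(G)$ be the cell of level $j(G)+1$ that contains $G$. For each bad trip $G$, choose a crossing line of level $j(G)$. This is a midline of $D(G)$. A *class* consists of all bad trips that have the same chosen line $\ell$, the same cell $D$, and the same run on $\ell$.

**Regrouping.** In each class, sort the requests first by the side of $\ell$ containing the origin, and then by the coordinate of the origin along $\ell$. Cut this order into *blocks* of $k$ requests, the last possibly smaller.

Any $b$ blocks contain more than $(b-1)k$ requests, so they meet at least $b$ trips of the class. By Hall's theorem, each block can be assigned to a distinct trip with which it shares a request. The block and the vehicle of that trip form a *new* trip $H$. Replacing all bad trips by the new trips gives a feasible solution, which we call the *regrouped solution*.

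A new trip $H$ inherits the line $\ell$, the cell $D(H)$, and the level $j(H)$ of its class. Let $\omega(H)$ be the largest $\delta(G)$ among the trips $G$ that contribute a request to $H$. Since all these trips cross $\ell$, we have the following property.

> **(∗)** Every point of a new trip $H$ lies in $D(H)$, at distance less than $\omega(H)$ from $\ell$. Every request $(s,t)$ of $H$ has $\|s-t\|<\omega(H)$.

For an unchanged trip, let $\omega=\delta$.

**Lemma 6.** *The regrouped solution satisfies:*

1. $\sum_H\omega(H)\le2k\cdot\mathrm{OPT}$;
2. $\sum_{H\text{ new}}2^{j(H)}\le\Phi_1$;
3. $\sum_{H\text{ new}}\omega(H)\cdot|\{i:T\omega(H)<2^i\le2^{j(H)}\}|\le k\Phi_2$;
4. $\sum_{H\text{ new}}\operatorname{diam}(H)=\mathcal{O}(k\cdot\mathrm{OPT}/T)$.

*Proof.* Charge each new trip $H$ to a trip $G$ attaining $\omega(H)$. Then $j(G)=j(H)$, and each $G$ is charged at most $k$ times. This proves (1) and (3) of the lemma, and also $\sum_{H\text{ new}}\omega(H)\le k\Phi_2$. For the second item, charge $H$ instead to the trip that supplied its vehicle. This map is injective.

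For the last item, fix a class. Let $x$ be the difference between its extreme positions, and let $\delta_{\max}$ be its largest $\delta$. The origins in the class project onto an interval of $\ell$ of length at most $x+2\delta_{\max}$.

Let $e(H)$ be the length of the interval spanned by the projected origins of $H$. Blocks whose origins all lie on one given side of $\ell$ span intervals with disjoint interiors, and at most one block has origins on both sides. Hence $\sum e(H)\le3(x+2\delta_{\max})$ over the class. Every point of $H$ is within $\omega(H)$ of an origin of $H$. Together with (∗), this gives $\operatorname{diam}(H)\le e(H)+2\omega(H)$.

Different classes in one run lie in different cells along $\ell$, so the values $x$ of all classes sum to at most $\Phi_3$. The total diameter is therefore at most $3\Phi_3+(6+2k)\Phi_2$, and Lemma 5 applies. □

The next lemma is the purpose of the regrouping.

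**Lemma 7.** *For every level-$i$ cell $C$, at most $32T$ new trips $H$ with $\omega(H)\le2^i$ have some, but not all, of their origins in $C$.*

*Proof.* Let $H$ be such a trip, with line $\ell$ and an origin $s\in C$. The cell $C$ meets $D(H)$ and does not contain it, so $C\subsetneq D(H)$. Thus $\ell$ has level at least $i$. By (∗), the distance from $s$ to $\ell$ is less than $2^i$, so $\ell$ contains a side of $C$. This leaves four choices for $\ell$, and each choice determines the ancestor $D(H)$ of $C$.

The optimal trip that served the request with origin $s$ has its position within $2^i$ of the projection of $C$ onto $\ell$. These positions lie in an interval of length $3\cdot2^i$. Different runs on $\ell$ are more than $2^i/T$ apart, so at most $3T+1\le4T$ runs are possible. Hence $H$ belongs to one of at most $16T$ classes.

Fix one of these classes. Consider its requests whose origins lie on the same side of $\ell$ as $C$ and project into the projection of $C$. They form an interval $I$ of the sorted order. A block disjoint from $I$ has no origin in $C$. A block contained in $I$ with $\omega\le2^i$ has all its origins in $C$, by (∗). At most two blocks meet both $I$ and its complement, which proves the bound. □

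**Lemma 8.** *There is a compact labeling of value $(1+\mathcal{O}(\varepsilon))\mathrm{OPT}$.*

*Proof.* We first describe the regrouped solution by a labeling, and then replace its labels by sketches.

*Step 1: An exact labeling.* Give each trip $H$, with vehicle $u(H)$, a *home* cell $F(H)\subseteq D(H)$ and a *proxy* point $v(H)\in F(H)$. If $H$ is unchanged, let $F(H)=D(H)$ and $v(H)=u(H)$. If $H$ is new, let $F(H)$ be the smallest cell holding all its requests, and let $v(H)$ be one of its origins. For each cell $C$, define:

- $Z_C$ and $Y_C$: the requests and proxies of the trips with $F(H)=C$;
- $A_C$: the requests held by $C$ whose trips have $F(H)\supsetneq C$;
- $X_C$: the vehicles in $C$ whose trips have $D(H)\supsetneq C$;
- $B_C$: the proxies of the trips with $F(H)\subseteq C\subsetneq D(H)$.

In (2), let $E$ and $E'$ consist of the entering items that the solution uses. The two multisets of requests are then identical. In the vehicle term, a vehicle or proxy of a trip with $D(H)\supsetneq C$ occurs on both sides or on neither, and is matched to itself. What remains is one pair $u(H),v(H)$ for each trip with $D(H)=C$.

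Thus an unchanged trip contributes its original cost. By (R1), a new trip contributes at most $(\gamma+\beta)\operatorname{diam}(H)$. By Lemma 6(4), the value is at most
$$\mathrm{OPT}+\mathcal{O}(\gamma k/T)\cdot\mathrm{OPT}=(1+\mathcal{O}(\varepsilon))\mathrm{OPT}.$$

*Step 2: Choosing the sketches.* Call $H$ *long at level $i$* if $2^i\le2T\omega(H)$, and *short at level $i$* otherwise. A trip contributes only to cells of level at most $j(H)+1$. An unchanged trip is not bad, so it is long at all these levels.

Let $C$ have level $i$. In each of its five multisets, replace the elements of long trips by a coarse sketch. Replace the elements of short trips by a sparse sketch in $A_C,Z_C,Y_C$, and by a boundary sketch in $X_C,B_C$.

We check that the sparse sketches are allowed. A short trip $H$ contributing to $C$ is new and has $1\le\omega(H)\le2^{i-1}$. By (∗), a cell of level $i$ or $i-1$ holds a request of $H$ whenever it contains the origin.

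If $H$ contributes to $A_C$, then $C$ contains some but not all of its origins, by the minimality of $F(H)$. If $H$ contributes to $Z_C$ or $Y_C$, the same holds for a child of $C$. By Lemma 7, each of these three multisets receives at most $4\cdot32T\cdot k=128kT$ elements from short trips.

Sketching preserves cardinalities, so the result is a compact labeling.

*Step 3: Bounding the errors.* Each multiset occurs in at most two terms of the total value. By (R2) and the triangle inequality for $d$, an error $z$ in $A_C$, $Z_C$, or $Y_C$ raises the value by at most $2\gamma z$. An error $z$ in $X_C$ or $B_C$ raises it by at most $2\beta z$. Moreover, a trip contributes at most $k+3$ elements to all cells of one level.

The coarse errors of a trip $H$ form a geometric series over the levels with $2^i\le2T\omega(H)$. Their sum is $\mathcal{O}(kT\omega(H)/Q)$. By Lemma 6(1), they raise the value by
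$$\mathcal{O}(\gamma k^2T/Q)\cdot\mathrm{OPT}.$$

The sparse errors of a new trip $H$ sum to $\mathcal{O}(k2^{j(H)}/(QL))$. By Lemmas 5 and 6(2), they raise the value by
$$\mathcal{O}(\gamma k/Q)\cdot\mathrm{OPT}.$$

Finally, a new trip $H$ contributes at most two points per level to boundary sketches, and only when $2T\omega(H)<2^i\le2^{j(H)}$. At these levels, its line $\ell$ passes through the interior of no cell. By (∗), each such point is therefore within $\omega(H)$ of the boundary of its cell. By Lemma 5 and Lemma 6(2) and (3), the boundary errors raise the value by
$$\mathcal{O}\Big(\beta k\Phi_2+\frac{\beta\Phi_1}{P}\Big)=\mathcal{O}\Big(\frac{\beta k}{T}+\frac{\beta L}{P}\Big)\cdot\mathrm{OPT}.$$

By the choice of $T$, $Q$, and $P$, each of the three increases is $\mathcal{O}(\varepsilon)\cdot\mathrm{OPT}$. □

By Lemmas 2 and 8 and the bound on the rounding error, PLANE has ratio $1+\mathcal{O}(\varepsilon)$ on the original instance. Dividing $\varepsilon$ by an absolute constant and applying Lemma 4 proves our main result.

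**Theorem 1.** *For every $(\beta,\gamma)$-regular cost in the plane, every quota $q\le\min\{n,mk\}$, and every $\varepsilon\in(0,\frac12]$, a $(1+\varepsilon)$-approximate solution can be computed deterministically in $2^{(\gamma k/\varepsilon)^{\mathcal{O}(1)}}N^{\mathcal{O}(\beta/\varepsilon)}$ time.*

Lemma 1 now gives the consequences for ride-sharing.

**Theorem 2.** *On $\alpha$-geometric instances, the RSAP admits a deterministic $(1+\varepsilon)$-approximation in $2^{(\alpha k/\varepsilon)^{\mathcal{O}(1)}}N^{\mathcal{O}(\alpha/\varepsilon)}$ time. In particular, there is an absolute constant $c_1>0$ such that, for every fixed $\alpha$, instances with $k\le\log^{c_1}N$ admit a PTAS. For total latency, the same ratio is achieved in $2^{(\alpha k/\varepsilon)^{\mathcal{O}(1)}}N^{\mathcal{O}(\alpha k/\varepsilon)}$ time.*

Here, if the first factor is $2^{(\alpha k/\varepsilon)^a}$, we may take $c_1=1/a$.

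## Hardness for Large Capacity

In this section, we show that an exponential dependence on a power of $k$ is necessary under ETH, which asserts that 3-SAT on $x$ variables cannot be solved in $2^{o(x)}$ time (Impagliazzo and Paturi 2001). The reduction adapts the known link between feedback vertex sets and common supersequences of two-letter words (Timkovskii 1989).

Take a graph with vertex set $\{1,\dots,\nu\}$ and minimum vertex cover size $\tau$. Let $g=\nu^2$, and represent vertex $v$ by the grid patch
$$\Pi_v=\{(v-1)g+1,\dots,vg\}\times\{1,\dots,g\}.$$
For each edge $\{v,v'\}$ and all $a\in\Pi_v$ and $b\in\Pi_{v'}$, create the requests $(a,b)$ and $(b,a)$. Also create $(a,a)$ for each point $a$ of each patch. There is one vehicle, located at $(0,0)$, and $k=n$. Distances are Euclidean.

**Lemma 9.** *We have $g^2(\nu+\tau)\le\mathrm{OPT}\le g^2(\nu+\tau+4)$.*

*Proof.* For the lower bound, merge consecutive stops at the same point into one visit. Every patch point is visited, and reaching each visit costs at least $1$. If both $(a,b)$ and $(b,a)$ are requests and $a\ne b$, then $a$ or $b$ is visited at least twice. Hence the vertices whose patches have all their points visited at least twice form a vertex cover. The route therefore makes at least $g^2(\nu+\tau)$ visits.

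For the upper bound, sweep the patches of a minimum vertex cover, then the other patches, and then the patches of the cover again. This order serves every request. Each sweep has length $g^2-1$. There are at most $2\nu$ moves to the start of a sweep, each of length at most $2\nu g$. Their total length is at most $4\nu^2g=4g^2$. □

**Theorem 3.** *For the RSAP in the Euclidean plane with $n=mk$, achieving ratio $1.07$ is NP-hard. Under ETH, there is a constant $c_2$ such that no polynomial-time algorithm achieves this ratio even on instances with $k\le\log^{c_2}N$.*

*Proof.* For every fixed $\eta>0$, it is NP-hard to distinguish $\tau\le(\frac34+\eta)\nu$ from $\tau\ge(\frac78-\eta)\nu$. This is the gap behind the $7/6$ hardness of vertex cover (Håstad 2001). By Lemma 9, the resulting gap for the RSAP approaches $\frac{15/8}{7/4}=\frac{15}{14}>1.07$ for small $\eta$ and large $\nu$. This proves the first statement.

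Starting from a 3-SAT formula on $x$ variables, the reduction gives $k\le x^a$ for some constant $a$. Let $c_2=2a$ and $m=\lceil2^{k^{1/c_2}}\rceil$. Choose a point $z$ at distance more than $g^2(2\nu+4)$ from all other locations. Add $m-1$ vehicles at $z$ and $(m-1)k$ requests $(z,z)$.

The added requests can be served at no cost, and any route containing both $z$ and another location costs more than the old optimum. Hence OPT is unchanged. The new instance has $n=mk$, $k\le\log^{c_2}N$, and $N=2^{\mathcal{O}(\sqrt{x})}$. A polynomial-time $1.07$-approximation would thus solve 3-SAT in $2^{\mathcal{O}(\sqrt{x})}$ time, contradicting ETH. □

## Conclusion and Discussion

For locations in the plane with bounded detour factor, the RSAP admits a PTAS for capacities up to a small power of $\log N$. Under ETH, it admits none for capacities up to some larger power. The algorithm respects the fleet and the capacity exactly, and it extends to quotas and, for fixed capacity, to total latency.

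The results are theoretical. The running time is far from practical, and we report no experiments. We also assume that vehicles differ only in their locations and that there are no time windows.

Two questions remain open. Can the exponent of $N$ be made independent of $\varepsilon$? Is there a PTAS in dimension three or higher? Both concern the boundary sketches, which determine that exponent and rely on cell boundaries being one-dimensional.
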